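# How Many Goals Are Within Reach? Volume Growth in Random MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-goal exploration seeks near-optimal policies for all states that can be reached from a reset state within $L$ expected steps. We determine how fast this set grows in sparse, randomly wired Markov decision processes (MDPs). Although the transition graph expands exponentially, the growth is polynomial, quasi-polynomial or exponential in $L$, according to whether the mean number of noise-free moves per state is below, equal to or above one. In a Garnet MDP with $S$ states, $A$ actions and two successors per action, the set has $\min\{L^{2A-1},S\}$ elements on average and a typical goal lies at distance $S^{1/(2A-1)}$, up to logarithmic factors. At logarithmic radius, multi-goal and incremental exploration have the same solution on almost every Garnet MDP. Yet the first takes $S^{\Omega(1)}$ steps and the second only $\mathrm{polylog}(S)$.

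## 1 INTRODUCTION

Tarbouriech et al. (2022) introduced *multi-goal exploration* (MGE). An agent that can reset to $s_0$ must identify the set $\mathcal G_L$ of goals within $L$ expected steps of $s_0$, and learn to reach each one near-optimally. For small accuracy $\varepsilon$ they obtained the minimax rate $\widetilde\Theta(L^3SA\varepsilon^{-2})$. Two things are needed to interpret this rate.

**The radius.** How large must $L$ be for $\mathcal G_L$ to contain a given number of goals? The diameter of an MDP is at least $\log_A S-3$ (Jaksch et al., 2010), and distances in random deterministic MDPs are indeed logarithmic. We know of no corresponding result for random stochastic MDPs, including the standard Garnet benchmark.

**The dependence on $S$.** The *incrementally* reachable subset $\mathcal S_L^\to\subseteq\mathcal G_L$ can be learned at a cost independent of $S$ (Chen et al., 2023). Tarbouriech et al. (2022, Remark 2) single out $\mathcal S_L^\to=\mathcal G_L$ as a special case. It is unclear how special this case is, and whether it makes MGE any easier.

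**Objective.**

> *Determine the size and structure of $\mathcal G_L$ in a typical sparse MDP, and what they imply for exploration.*

**Contributions.**

- We find the growth rate of $\mathcal G_L$ and the distance to a typical goal, with explicit exponents in three regimes.
- We show that $\mathcal S_L^\to$ grows at the same rate. On Garnet MDPs the two sets are equal up to a radius polynomial in $S$.
- We prove that MGE nevertheless costs a power of $S$ on almost every Garnet MDP, even when $\mathcal G_L$ has polylogarithmic size.

### 1.1 Additional Related Work

**Exploration.** Lim and Auer (2012) introduced incremental reachability, motivated by a worst-case instance on which the unrestricted problem is exponentially hard. Their upper bounds were improved by Tarbouriech et al. (2020), Cai et al. (2022) and Chen et al. (2023).

**Walks on random graphs.** Addario-Berry et al. (2020) determine the graph diameter of random $r$-out digraphs. Cai and Perarnau (2020) determine the maximal hitting time of the uncontrolled walk on sparse random digraphs. Controlled walks on undirected graphs were studied by Azar et al. (1996) and Georgakopoulos et al. (2022). The latter give the upper bound $S^{1-\Omega(1/\log d)}$ for hitting times on $d$-regular expanders. For random digraphs, we obtain matching upper and lower exponents.

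**Single paths.** Finding the most probable path is first-passage percolation, and our exponent $\alpha$ is its Malthusian parameter (Bhamidi et al., 2017). Following one path and starting over on failure is familiar from restart strategies (Luby et al., 1993) and replanning (Yoon et al., 2007). Our main step is the converse: on a random MDP, no feedback policy does much better.

## 2 RELIABLE REACHABILITY IN RANDOM MDPs

We consider MDPs with $S$ states, $A\ge2$ ordinary actions, and a reset action leading to $s_0$. Every state is a potential goal. Let $V^\star(s\to g)$ be the least expected number of steps to reach $g$ from $s$. Allowing history-dependent policies does not change this value.

**Definition 1** (Reachable sets). Let $\mathcal G_L=\{g:V^\star(s_0\to g)\le L\}$. A policy is *restricted* to a set if it resets at every state outside that set. The set $\mathcal S_L^\to$ is the smallest set that contains $s_0$ and every state reachable in at most $L$ expected steps by a policy restricted to it.

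An algorithm is $(\varepsilon,\delta,L)$-PAC for MGE if, on every MDP and with probability at least $1-\delta$, it stops and returns a set $\mathcal G_L\subseteq\mathcal X\subseteq\mathcal G_{L+\varepsilon}$ with an $\varepsilon$-optimal policy for each goal in $\mathcal X$.

**Definition 2** (Random MDP). Fix a law $\nu$ on $A\times b$ stochastic matrices. Each state $s$ draws a *type* $W_s\sim\nu$ and has $b$ outgoing edges $(s,1),\dots,(s,b)$ with uniformly random targets. All draws are independent. Action $a$ follows edge $(s,i)$ with probability $W_s(a,i)$. The *weight* of this edge is $q_i=\max_aW_s(a,i)$. We set
$$m(\theta)=\mathbb E\sum_{i=1}^b q_i^\theta,\qquad m_\infty=\mathbb E\,\#\{i:q_i=1\}.$$

Thus $m_\infty$ is the mean number of noise-free moves per state. Let $\bar q$ be the least number such that almost surely every weight equals $1$ or is at most $\bar q$.

**Assumption 3.** We have $m(1)>1$. If $m_\infty=1$, we also have $\bar q<1$.

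The first condition only excludes the case where all actions are identical. Throughout, $\nu$ is fixed, $C$ denotes constants depending only on $\nu$, and "w.h.p." means with probability tending to one as $S\to\infty$.

**Garnet MDPs** (Archibald et al., 1995). Each action has its own $\Gamma\ge2$ edges, with probabilities uniform on the simplex. Then $b=A\Gamma$, $m_\infty=0$, and
$$m(\theta)=A\Gamma\prod_{j=1}^{\Gamma-1}\frac{j}{\theta+j}.$$

*Remark 1.* The successors of an action are often drawn without replacement. This conditions our model on an event of probability bounded away from zero, so events of probability $1-o(1)$ remain so.

## 3 GROWTH OF THE REACHABLE SET

If $m_\infty<1$, let $\alpha>1$ be the unique solution of $m(\alpha)=1$. Define
$$\Phi(L)=\begin{cases}\alpha\log L&\text{if }m_\infty<1,\\[2pt] \dfrac{(\log L)^2}{2\log(1/\bar q)}&\text{if }m_\infty=1,\\[6pt] L\log m_\infty&\text{if }m_\infty>1,\end{cases}$$
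and let $L_S$ be the largest solution of $\Phi(L_S)=\log S$.

**Theorem 4** (Volume growth). *As $L\to\infty$, uniformly over $S\ge e^{\Phi(L)}$,*
$$\log\mathbb E|\mathcal G_L|\sim\log\mathbb E|\mathcal S_L^\to|\sim\Phi(L).$$
*If $m_\infty<1$, then for all $S\ge2$ and $L\ge3$,*
$$\frac{\min\{L^\alpha,S\}}{C\log^CL}\le\mathbb E|\mathcal S_L^\to|\le\mathbb E|\mathcal G_L|\le C\min\{L^\alpha,S\}\log^CL .$$

**Theorem 5** (Typical distance). *Fix $g\ne s_0$. The probability that $g$ is reachable from $s_0$ tends to a positive limit. Conditionally on this event,*
$$\frac{\log V^\star(s_0\to g)}{\log L_S}\longrightarrow1\quad\text{in probability.}$$
*If $m_\infty<1$, then conditionally w.h.p. $V^\star(s_0\to g)$ is within a factor $\log^CS$ of $S^{1/\alpha}$.*

All three regimes occur with two actions. In the table, a noisy action picks one of its two edges by a fair coin, and entries are accurate up to a power $1+o(1)$.

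| Random MDP | Mean size of $\mathcal G_L$ | Typical distance |
|---|---|---|
| Two deterministic actions | $2^L$ | $\log_2S$ |
| One deterministic, one noisy | $2^{(\log_2L)^2/2}$ | $2^{\sqrt{2\log_2S}}$ |
| Two noisy actions | $L^2$ | $\sqrt S$ |
| Garnet with $\Gamma=2$ | $L^{2A-1}$ | $S^{1/(2A-1)}$ |

The distance exponent also holds for the usual Garnet model, which has no reset.

**Corollary 6.** *Remove the reset action from a Garnet MDP. Conditionally on $g\neq s_0$ being reachable from $s_0$, w.h.p.*
$$S^{1/\alpha}\log^{-C}S\le V^\star(s_0\to g)\le\max_sV^\star(s\to g)\le S^{1/\alpha}\log^CS.$$

## 4 CONSEQUENCES FOR MULTI-GOAL EXPLORATION

**Theorem 7** (The two problems have the same solution). *If $m_\infty=0$, there is $\beta>0$ such that the following holds w.h.p. for all $L\le S^\beta$. We have $\mathcal G_L=\mathcal S_L^\to$, and each goal in $\mathcal G_L$ has an optimal policy that follows a single path inside $\mathcal S_L^\to$ and resets on leaving it.*

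**Theorem 8** (Their costs differ). *Let $L=L(S)\ge6$. A Garnet MDP $\mathcal M$ has the following property w.h.p. Every $(\varepsilon,1/4,L)$-PAC algorithm for MGE takes, on $\mathcal M$, an expected number of steps at least*
$$\frac1C\min\Big\{A^{L/2},\ \big(S/\log^3S\big)^{\log A/\log(A\Gamma)}\Big\}.$$
*The algorithm may be chosen with knowledge of $\mathcal M$.*

**Comparison with existing bounds.** With probability $1-\delta$, the algorithm of Chen et al. (2023) returns for each goal in $\mathcal S_L^\to$ a policy within a factor $1+\eta$ of the best one restricted to $\mathcal S_L^\to$. Its cost is polynomial in $L$, $A$, $|\mathcal S^\to_{(1+\eta)L}|$, $1/\eta$ and $\log(1/\delta)$.

Take $L=2\log_2S$ and $\eta=\varepsilon/L$, with $\varepsilon$ and $\delta$ fixed. By Theorems 4 and 7, on almost every Garnet MDP this algorithm learns $\varepsilon$-optimal policies for all of $\mathcal G_L$ in $\mathrm{polylog}(S)$ steps. By Theorem 8, a PAC algorithm for MGE needs $S^{\log A/\log(A\Gamma)-o(1)}$ steps on the same instance. The extra cost comes from certifying that no goal was missed. The separation that Lim and Auer (2012) found in the worst case therefore holds on almost every Garnet instance. We do not claim that the exponent in Theorem 8 is optimal.

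## 5 ANALYSIS OVERVIEW

Take two noisy actions. There are $4^\ell$ paths of length $\ell$, and following one of them takes about $2^\ell$ attempts. This suggests $|\mathcal G_L|\approx L^2$.

The difficulty is that a policy can recover from a slip by using another path. In a grid with small slip probability, this reduces the cost from exponential to linear in $\ell$. Summing over all paths does not rule out such a gain, since the total weight of the paths of length $\ell$ grows like $m(1)^\ell$.

**▷ Key step ①: From paths to policies.** We give each walk a cost. If no state has many cheap walks to the goal, a potential function shows that no policy is much faster than a single walk.

**▷ Key step ②: Few cheap walks share a start.** Below the saturation radius, two cheap paths with the same endpoints are unlikely to separate twice. Each further path must then close a new cycle, which is unlikely to happen many times.

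**▷ Key step ③: Cheap paths reach distinct goals.** This is a second-moment argument.

**▷ Key step ④: Counting cheap paths.** The three regimes arise here.

## References

- Addario-Berry, Balle, Perarnau (2020). Diameter and stationary distribution of random $r$-out digraphs. *Electron. J. Combin.*
- Archibald, McKinnon, Thomas (1995). On the generation of Markov decision processes. *J. Oper. Res. Soc.*
- Athreya, Ney (1972). *Branching Processes.* Springer.
- Azar, Broder, Karlin, Linial, Phillips (1996). Biased random walks. *Combinatorica.*
- Bhamidi, van der Hofstad, Hooghiemstra (2017). Universality for first passage percolation on sparse random graphs. *Ann. Probab.*
- Cai, Ma, Du (2022). Near-optimal algorithms for autonomous exploration and multi-goal stochastic shortest path. arXiv:2205.10729.
- Cai, Perarnau (2020). Minimum stationary values of sparse random directed graphs. arXiv:2010.07246.
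- Chen, Tirinzoni, Lazaric, Pirotta (2023). Layered state discovery for incremental autonomous exploration. arXiv:2302.03789.
- Georgakopoulos, Haslegrave, Sauerwald, Sylvester (2022). The power of two choices for random walks. arXiv:1911.05170.
- Jaksch, Ortner, Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR.*
- Lim, Auer (2012). Autonomous exploration for navigating in MDPs. *COLT.*
- Lubetzky, Sly (2010). Cutoff phenomena for random walks on random regular graphs. *Duke Math. J.*
- Luby, Sinclair, Zuckerman (1993). Optimal speedup of Las Vegas algorithms. *Inf. Process. Lett.*
- Tarbouriech, Pirotta, Valko, Lazaric (2020). Improved sample complexity for incremental autonomous exploration in MDPs. arXiv:2012.14755.
- Tarbouriech, Domingues, Ménard, Pirotta, Valko, Lazaric (2022). Adaptive multi-goal exploration. arXiv:2111.12045.
- Yoon, Fern, Givan (2007). FF-Replan: a baseline for probabilistic planning. *ICAPS.*

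# Appendix

## A PROOFS FOR SECTION 3

### A.1 Notation

Walks use only edges of positive weight. A *path* is a walk with no repeated state. For a walk $\gamma$ with weights $q_1,\dots,q_\ell$, define its weight and cost by
$$w(\gamma)=q_1\cdots q_\ell,\qquad c(\gamma)=\sum_{j=1}^\ell\frac1{q_j\cdots q_\ell}.$$
The empty walk has $w=1$ and $c=0$. Nonempty walks satisfy $\max\{\ell,1/w\}\le c\le\ell/w$. Also
$$c(\gamma\gamma')=c(\gamma)/w(\gamma')+c(\gamma'),\tag{1}$$
so $1+c$ is submultiplicative. A walk is *$R$-cheap* if $c\le R$.

A nonempty measurable family $\mathcal H$ of weight sequences is *hereditary* if it is closed under deleting entries. An *$\mathcal H$-walk* is a walk whose weight sequence lies in $\mathcal H$. The families $\mathcal H_R=\{c\le R\}$ and $\mathcal H_{T,y}=\{\ell\le T,\ w\ge y\}$ are hereditary.

Let $\mu(B)=\mathbb E\,\#\{i:q_i\in B\}$ for $B\subseteq(0,1]$. Given $\mathcal H$ and $h\ge1$, put
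$$n_\ell=\mu^{\otimes\ell}(\mathcal H),\qquad N_h=\sum_{\ell\ge0}e^{\ell/h}n_\ell,$$
with $n_0=1$. By Markov's inequality,
$$\mu^{\otimes\ell}(w\ge y)\le y^{-\theta}m(\theta)^\ell\qquad(\theta>0).\tag{2}$$

### A.2 Proof of key step ①

**Lemma 9.** *If $\gamma$ is a walk from $s_0$ to $g$, then*
$$V^\star(s_0\to g)\le c(\gamma)+1/w(\gamma)-1\le2c(\gamma).$$
*If the middle quantity is at most $L$, all states of $\gamma$ lie in $\mathcal S_L^\to$.*

*Proof.* At each step play the action that attains the weight of the next edge, and reset if the next state is not the intended one. Suppose step $j$ succeeds with probability exactly $q_j$. There are $1/w$ attempts on average, each with $\sum_jq_1\cdots q_{j-1}=cw$ ordinary steps on average, and $1/w-1$ resets. Larger success probabilities only decrease the total. Prefixes have smaller $c$ and $1/w$, so the last claim follows by induction along $\gamma$. ∎

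Fix $g\ne s_0$ and $R\ge1$. Define
$$z(\gamma)=w(\gamma)\Big(1-\frac{c(\gamma)}R\Big),\qquad F(s)=\sum_{R\text{-cheap }\gamma:\,s\to g}z(\gamma).$$
The sum is finite, $F\ge0$, and $F(g)\ge1$.

**Lemma 10.**

*(a) Suppose each state starts at most $K$ walks of the form $e\gamma$, where $e$ is an edge and $\gamma$ is an $R$-cheap walk to $g$. If $F(s_0)\le K/R$, then*
$$V^\star(s_0\to g)\ge(1-F(s_0))\,R/K.$$

*(b) Suppose each state starts at most $k$ $\mathcal H_{T,y}$-walks to $g$, and $s_0$ starts none. Then every policy reaches $g$ within $T$ steps with probability at most $Tbky$.*

*Proof.* (a) By (1), $q_ez(\gamma)=z(e\gamma)+1/R$. Moreover $z(e\gamma)<0$ unless $e\gamma$ is cheap. After any ordinary action at $s$, the expected value of $F$ is therefore at most
$$\sum_{e\gamma\text{ starting at }s}q_ez(\gamma)\le F(s)+K/R.$$
The same bound holds for the reset, by hypothesis. If a policy has a hitting time $\tau$ of finite mean, optional stopping gives $1\le F(g)\le F(s_0)+(K/R)\,\mathbb E\tau$.

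(b) Suppose $g$ is reached within $T$ steps. The walk since the last reset starts at $s_0$, so it has $w<y$. Its shortest suffix with $w<y$ has the form $e\gamma$, where $\gamma$ is an $\mathcal H_{T,y}$-walk. At any time, at most $bk$ such suffixes start at the current state, and each is followed with conditional probability below $y$. Sum over the $T$ starting times. ∎

### A.3 Proof of key step ②

**Lemma 11.** *Let $\mathcal H$ be hereditary, $g\ne s_0$, $h\ge1$, and let $k\ge1+\log N_h$ be an integer. With probability at least $1-180\,bk^2h^3N_h/S$, each state starts at most $k$ $\mathcal H$-walks to $g$, and $s_0$ starts none.*

*Proof.* An *ear* of a subgraph $Q$ is a nonempty walk that starts and ends in $Q$, uses no edge of $Q$, and has distinct interior states outside $Q$. Its *tail* is the ear without its first edge. A *$j$-ear structure* is a possibly empty path $\gamma_0$ ending at $g$, with $j$ ears attached successively.

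*Counting structures.* Fix the length $\ell_0$ of $\gamma_0$ and the tail lengths $\ell_1,\dots,\ell_j$. The structure has $v=1+\sum_i\ell_i$ states and $v-1+j$ edges. There are at most $S^{v-1}$ choices of states, and at most $bv^2$ choices for the first edge and endpoint of each ear. The targets are as prescribed with probability $S^{-(v-1+j)}$.

The $v-1$ edges of $\gamma_0$ and of the tails leave distinct states, so their weights are independent. Summing over the indices of these edges, the expected number of structures in which these weights lie in a set $E$ is at most
$$(bv^2/S)^j\,\mu^{\otimes(v-1)}(E).$$
Combining this with $v^p\le(ph)^pe^{(v-1)/h}$, valid for $p\ge1$, bounds the probability of three events.

- $E_1$: there is a 1-ear structure with $\gamma_0\in\mathcal H$ and empty tail. Then $\mathbb P(E_1)\le4bh^2N_h/S$.
- $E_2$: there is a 2-ear structure with $\gamma_0\in\mathcal H$ whose two tails have concatenated weight sequence in $\mathcal H$. There are at most $v$ ways to split that sequence, so $\mathbb P(E_2)\le b^2(5h)^5N_h^2/S^2$.
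- $E_3$: there is a $k$-ear structure with $\gamma_0$ and each tail in $\mathcal H$. Then $\mathbb P(E_3)\le N_h(4bk^2h^2N_h/S)^k$.

The event $E_0$ that an $\mathcal H$-path joins $s_0$ to $g$ has probability at most $N_h/S$.

Put $\rho=60bk^2h^3N_h/S$. The lemma is trivial if $\rho>1/e$. Otherwise the four probabilities sum to at most $\rho+\rho^2+N_h\rho^k\le3\rho$. Assume that none of the four events occurs.

*All $\mathcal H$-walks to $g$ are paths.* Otherwise take the longest suffix that is a path. The preceding edge is an ear of it with empty tail, which gives $E_1$. In particular, $s_0$ starts no $\mathcal H$-walk to $g$.

*Two paths separate only once.* Let $\gamma,\gamma'$ be $\mathcal H$-paths from $s$ to $g$. Cut $\gamma'$ at the states of $\gamma$. Each piece is an edge of $\gamma$ or an ear, and two ears would give $E_2$ by heredity. Hence at any common state $x$, the two paths either agree up to $x$ or agree from $x$ onwards.

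*Each further path adds an edge.* Suppose $\gamma_0,\dots,\gamma_k$ are distinct $\mathcal H$-paths from $s$ to $g$, and that every edge of some $\gamma_r$ lies on an earlier path. Choose an earlier path $\gamma$ with the longest common prefix with $\gamma_r$, ending at $x$. The next edge of $\gamma_r$ lies on another earlier path $\gamma'$. The paths $\gamma$ and $\gamma'$ differ after $x$, so they agree up to $x$. Then $\gamma'$ shares a longer prefix with $\gamma_r$, a contradiction.

Thus each of $\gamma_1,\dots,\gamma_k$ adds at least one ear to the union of its predecessors. All these ears are in $\mathcal H$, and the first $k$ of them give $E_3$. So $k+1$ such paths cannot exist. ∎

### A.4 Proof of key step ③

**Lemma 12.** *Let $\mathcal H$ be hereditary, and let $\ell\ge1$ satisfy $n_\ell=\max_{j\le\ell}n_j$. Let $U,U',I$ be disjoint sets of states with $|U|=|U'|=u$ and*
$$12b\ell^3u\le S,\qquad2\ell(S-|I|+\ell)\le S.$$
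*Suppose the types and targets at states of $U\cup I$ are independent, with types of law $\nu$ and targets uniform on a fixed set containing $I\cup U'$. Then an $\mathcal H$-path of length $\ell$ joins $U$ to $U'$ with probability at least*
$$\Big(1+\frac{2S}{u^2n_\ell}+\frac{24b\ell^3}u\Big)^{-1}.$$

*Proof.* Let $S'\in[S/2,S]$ be the size of the target set, and let $Y$ count such paths with interior in $I$. Then
$$\mathbb EY\ge u^2(|I|-\ell)^{\ell-1}S^{-\ell}n_\ell\ge\frac{u^2n_\ell}{2S}.$$

For a candidate path $\gamma$, let $X$ be its first $\ell$ states. Candidates $\gamma'$ avoiding $X$ are independent of $\gamma$. These pairs contribute at most $(\mathbb EY)^2$ to $\mathbb EY^2$.

For the other pairs, condition on the types in $X$ and on the targets of the edges of $\gamma$. Cut $\gamma'$ at the states of $X$, and call a piece *new* if it is not an edge of $\gamma$. The ordered list of new pieces determines $\gamma'$. A new piece runs from $U\setminus X$ to $X$, from $X$ to $X$, or from $X$ to $U'$.

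Each interior state of a piece has at most $S'$ choices, which cancel the probability $1/S'$ of the edge entering it. It remains to choose the start, the length, the endpoint and, for a start in $X$, the first edge. Together with the probability of the last edge, these contribute at most
$$\frac{u\ell^2+b\ell^3+b\ell^2u}{S'}\le x:=\frac{6b\ell^3u}S\le\frac12$$
per piece.

The edges of $\gamma'$ that leave states outside $X$ have independent weights, which must form a sequence in $\mathcal H$. Summing over their indices contributes one overall factor of at most $\max_{j\le\ell}n_j=n_\ell$. Therefore
$$\mathbb EY^2\le(\mathbb EY)^2+\mathbb EY\Big(1+n_\ell\sum_{j\ge1}x^j\Big)\le(\mathbb EY)^2+(1+2xn_\ell)\,\mathbb EY.$$
Conclude with $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$. ∎

### A.5 Proof of key step ④

**Lemma 13.** *Take $\mathcal H=\mathcal H_R$ with $R$ large.*

*(a) If $m_\infty<1$, then $N_{\log R}\le CR^\alpha\log R$ and $\max_{\ell\le C\log R}n_\ell\ge R^\alpha/\log^CR$.*

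*(b) If $m_\infty=1$, then $\log N_R\sim\log\max_{\ell\le R}n_\ell\sim\Phi(R)$.*

*Proof.* (a) Put $a=-\log m(\alpha+1)>0$. By log-convexity, $m(\alpha+t)\le e^{-at}$ for $t\in[0,1]$. Take $h=\log R$ and apply (2) with $\theta=\alpha+2/(ah)$. This gives $n_\ell\le e^{2/a}R^\alpha e^{-2\ell/h}$, and the upper bound follows.

For the lower bound, note that $q^\alpha\mu(dq)$ is a probability measure under which $\log(1/q)$ has positive mean. Let $H=\lceil C\log R\rceil$ and $y=H/R$. By the law of large numbers, a product of independent draws falls below $y$ within $H$ steps with probability at least $1/2$. It first does so at step $\ell+1$ with probability at most $by^\alpha\mu^{\otimes\ell}(w\ge y)$. Sequences with $\ell<H$ and $w\ge y$ are $R$-cheap. Hence $\sum_{\ell<H}n_\ell\ge y^{-\alpha}/(2b)$.

(b) Cheap sequences have length at most $R$, so it suffices to estimate $N=\sum_\ell n_\ell$. Consider a sequence with $j$ entries below one. They separate runs of ones, of lengths $\ell_0,\dots,\ell_j$ counted from the end. Each run has $\mu$-mass one.

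Cheapness forces $\ell_i\le R\bar q^{\,i}$ and $j\le J=\lfloor\log R/\log(1/\bar q)\rfloor$. Thus
$$N\le(J+1)\,b^J\prod_{i=0}^J(2R\bar q^{\,i})=e^{\Phi(R)+O(\log R)}.$$

Conversely, fix $0<q<\bar q$, and put $R'=R/\log^2R$ and $j=\lfloor\log R'/\log(1/q)\rfloor$. Take $j$ entries in $[q,1)$ and any run lengths $\ell_i\le R'q^i$. The cost is at most $\sum_i(\ell_i+1)q^{-i}\le2(j+1)R'\le R$. Hence
$$N\ge\mu([q,1))^j\prod_{i=0}^jR'q^i=\exp\Big((1-o(1))\frac{\log^2R}{2\log(1/q)}\Big).$$
Let $q\uparrow\bar q$. ∎

### A.6 Putting everything together

**Proof of Theorem 4.** We may assume that $L$ is large.

*Upper bound for $m_\infty\le1$.* Take $k=\lceil\log^3L\rceil$, $R=2bkL$ and $\mathcal H=\mathcal H_R$. Set $h=\log R$ if $m_\infty<1$, and $h=R$ otherwise. By Lemma 13, $k\ge1+\log N_h$. On the event of Lemma 11, Lemma 10(a) applies with $K=bk$ and $F(s_0)=0$, and gives $V^\star(s_0\to g)\ge2L$. Summing the failure probabilities over $g$,
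$$\mathbb E|\mathcal G_L|\le1+180\,bk^2h^3N_h.\tag{3}$$
Lemma 13 now gives the claim.

*Upper bound for $m_\infty>1$.* Take $h=T=\lceil L\rceil$, $k=T^2$, $y=T^{-5}$ and $\mathcal H=\mathcal H_{T,y}$. By (2), $N_h\le e(T+1)T^{5\theta}m(\theta)^T$ for each fixed $\theta$, so Lemma 11 applies.

By Markov's inequality, a goal in $\mathcal G_L$ can be reached within $T$ steps with probability at least $1/(T+1)$. This exceeds the bound $b/T^2$ of Lemma 10(b), so (3) holds again. Let $L\to\infty$ and then $\theta\to\infty$.

*Lower bounds.* If $m_\infty\le1$, take $\mathcal H_{L/2}$ and the maximizing length $\ell$ from Lemma 13. If $m_\infty>1$, take $\mathcal H_{\lfloor L\rfloor,1}$ and $\ell=\lfloor L\rfloor$, so that $n_\ell=m_\infty^\ell$. Apply Lemma 12 with $U=\{s_0\}$, $U'=\{g\}$ and $I$ the remaining states. By Lemma 9, summing over $g$ gives
$$\mathbb E|\mathcal S_L^\to|\ge C^{-1}\min\{n_\ell,\ S/\ell^3\}.$$
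If the size conditions of Lemma 12 fail, then $S\le C\ell^3$ and this bound is trivial. Finally, $\ell=O(\log L)$ when $m_\infty<1$, and $\ell\le L$ in all cases. ∎

**Proof of Theorem 5.** By symmetry, $\mathbb P(g\in\mathcal G_L)\le\mathbb E|\mathcal G_L|/(S-1)$. By Theorem 4 this tends to zero for $L=L_S^{1-\eta}$ with any fixed $\eta\in(0,1)$. If $m_\infty<1$, it also tends to zero for $L=S^{1/\alpha}\log^{-C}S$. It remains to prove the upper bound and the claim on reachability.

*The middle of the path.* Set $R=S^{1/\alpha}\log^CS$ if $m_\infty<1$, and $R=L_S^{1+\eta}$ otherwise. For the family $\mathcal H_R$ there is $\ell\le R$ with $n_\ell=\max_{j\le\ell}n_j\ge S$. This follows from Lemma 13, or from $n_j\ge m_\infty^j$ for $j\le R$ when $m_\infty>1$. If $m_\infty<1$ we can take $\ell=O(\log S)$. Put $u=\ell^4=S^{o(1)}$. Since $n_\ell\le b^\ell$, we have $\ell\to\infty$.

*The two ends.* Fix $q_0\in(0,1)$ with $\mu([q_0,1])>1$. For a fixed integer $D$, put $\lambda=\mu^{\otimes D}(w\ge q_0)$. If $m_\infty<1$, take $D=1$, so that $\lambda>1$. Otherwise $\lambda$ can be made arbitrarily large, because $\lambda\ge m_\infty^D+D\mu([q_0,1))$. Let $j=\lceil2\log u/\log\lambda\rceil$ and $r=jD=o(\log S)$.

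Reveal the out-neighbourhood of $s_0$ and the in-neighbourhood of $g$ to depth $r$, including zero-weight edges. Also reveal the types at the sources of the revealed edges. W.h.p. only $S^{o(1)}$ states are involved. By the usual breadth-first coupling, up to an event of probability $o(1)$, the neighbourhoods are disjoint and agree with two independent Galton–Watson trees.

In both trees the positive offspring weights have intensity $\mu$. The forward tree never dies out. The backward tree has Poisson offspring of mean $\mu((0,1])>1$, and survives with some probability $\sigma>0$.

In either tree, consider the descendants of a vertex that are reached by consecutive blocks of $D$ edges, each block of weight at least $q_0$. They form a branching process with mean $\lambda>1$ and finite variance. Its $i$-th generation size divided by $\lambda^i$ therefore has a positive limit with positive probability (Athreya and Ney, 1972, Ch. I).

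When the full tree survives, its generation sizes diverge. So almost surely some vertex at a depth divisible by $D$ starts such a growing process. Hence, on survival and with probability tending to one, depth $r$ contains at least $\lambda^{j/2}\ge u$ vertices joined to the root with weight at least $q_0^{2j}$. These connections satisfy
$$1+c\le1+rq_0^{-2j}\le u^\xi,\qquad\xi=\frac{5\log(1/q_0)}{\log\lambda}.$$

*Joining the ends.* Choose $u$ such vertices $U$ in the forward tree and $U'$ in the backward tree. Let $I$ be the set of undiscovered states. The types in $U\cup I$ are unrevealed. Their targets are conditioned only to avoid the backward states of depth below $r$. So Lemma 12 applies, and w.h.p. an $R$-cheap path joins $U$ to $U'$. By (1), we obtain a walk from $s_0$ to $g$ of cost at most $R^+=u^{2\xi}(1+R)$.

Let $\mathcal E$ be the event that the positive-weight in-neighbourhood of $g$ reaches depth $r$. The coupling and the argument above show that
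$$\mathbb P(\mathcal E)\to\sigma,\qquad\mathbb P(g\text{ reachable},\ \mathcal E^c)\to0,\qquad\mathbb P(\mathcal E,\text{ no }R^+\text{-cheap walk }s_0\to g)\to0.\tag{4}$$
If $m_\infty<1$, then $R^+\le S^{1/\alpha}\log^CS$. Otherwise $R^+\le2R^{1+8\xi}$, where $\eta$ and $\xi$ are arbitrarily small. Lemma 9 completes the proof. ∎

**Proof of Corollary 6.** Removing an action cannot decrease $V^\star$, which gives the lower bound.

Let $B$ be the set of states with an $R^+$-cheap walk to $g$. The event $\mathcal E$ does not involve $s_0$. So (4), symmetry and Markov's inequality give $\mathbb P(\mathcal E,\ |B|<S/2)\to0$.

Fix a state $s$. Every state has two edges of weight at least $1/\Gamma$. Explore from $s$ along two such edges per state, to depth $t=\lceil\log_2\log_2S\rceil+2$. Except with probability $\mathrm{polylog}(S)/S^2$, at most one explored edge lands on a state already discovered. The discovered set $X$ then has at least $2^{t-1}\ge2\log_2S$ unexpanded states.

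Let $B'$ be the set of states with an $R^+$-cheap walk to $g$ avoiding $X$. Given the exploration, $B'$ is independent of the edges leaving the unexpanded states. If $X\cap B=\emptyset$, then $B'=B$. If $|B'|\ge S/2$, the heaviest edges of the unexpanded states all miss $B'$ with probability at most $S^{-2}$.

Take a union bound over $s$. Up to probability $o(1)$, on $\mathcal E$ every state reaches $B$ by at most $t+1$ edges of weight at least $1/\Gamma$. Every state thus has a walk to $g$ of cost at most $\bar R=R^+\log^CS$.

Now follow this walk from the current state, and after any deviation start afresh from the new state. As in Lemma 9, the expected duration of an attempt is at most $\bar R$ times its success probability. Summing over attempts up to the first success bounds the expected time by $\bar R$. ∎

## B PROOFS FOR SECTION 4

### B.1 Proof of Theorem 7

Let $r=\lceil\eta\log S\rceil$ for a small constant $\eta>0$. Since $m_\infty=0$, we can fix $\theta\ge1$ with $m(\theta)\le e^{-2/\eta}$. Set $\beta=1/(4\theta)$. The following three properties hold w.h.p.

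1. *Every path with $w\ge S^{-2\beta}$ has fewer than $r$ edges.* By (2), the expected number of such paths with exactly $r$ edges is at most $S^{1+2\beta\theta}m(\theta)^r\le S^{-1/2}$.

2. *Every directed cycle has $w\le1-1/\log S$.* The expected number of exceptions is at most $\sum_{\ell\ge1}\mu([1-1/\log S,1])^\ell$, which tends to zero.

3. *Ignoring directions, the ball of radius $2r$ around $s_0$ is a tree, and every ball of radius $r$ has at most one cycle.* This is the standard sparsity count (cf. Lubetzky and Sly, 2010). A state starts at most $(2b)^j$ undirected paths of length $j$ in expectation, and an additional edge between two given states has probability at most $2b/S$. A given ball therefore has a cycle with probability at most $(2b)^{O(r)}/S$, and two cycles with probability at most $(2b)^{O(r)}/S^2$. A union bound suffices when $\eta$ is small.

By property 1 and loop erasure, every $S^{2\beta}$-cheap walk to $g$ stays at distance below $r$ from $g$. It thus lies in a graph with at most one cycle. If that graph has no directed cycle, each state starts at most two such walks. Otherwise the walks from a given state differ only in their number of turns around the cycle, which is at most $\log^2S$ by property 2. So each state starts at most $2+\log^2S$ such walks.

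Let $g\in\mathcal G_L\setminus\{s_0\}$ with $L\le S^\beta$, and put $R=S^{2\beta}/2$. There must be an $R$-cheap walk $\gamma$ from $s_0$ to $g$. Otherwise Lemma 10(a) would give
$$V^\star(s_0\to g)\ge\frac R{b(2+\log^2S)}>L.$$
Hence the ball of radius $r$ around $g$ lies in the tree around $s_0$, where directed walks between two states are unique.

Apply Lemma 10(a) again, with $R'=c(\gamma)+1/w(\gamma)\le S^{2\beta}$ in place of $R$. Now $K=1$ and $F(s_0)=z(\gamma)=1/R'$, so
$$V^\star(s_0\to g)\ge R'-1=c(\gamma)+1/w(\gamma)-1.$$
This matches Lemma 9. Following $\gamma$ with resets is therefore optimal, and all states of $\gamma$ lie in $\mathcal S_L^\to$. ∎

### B.2 Proof of Theorem 8

Let $d=\min\{\lfloor L/2\rfloor-2,\ \lfloor\log_b(S/\log^3S)\rfloor\}$. A sequence of edge indices $\mathbf i\in[b]^d$ defines a walk from $s_0$. Since each edge belongs to one action, it also defines an action word in $[A]^d$. Call $\mathbf i$ *private* if its walk is a path and no other sequence in $[b]^d$ ends at the same state.

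Reveal the walks of two distinct sequences. With probability at least $1-4d^2/S$, every newly revealed edge lands on a new state. So a given sequence is private with probability at least $1-4d^2b^d/S=1-o(1)$.

For a word $\mathbf a$, let $B_{\mathbf a}$ be the set of endpoints of its private sequences. These sets are pairwise disjoint. Let $P_{\mathbf a}$ be the probability in $\mathcal M$ that playing $\mathbf a$ from $s_0$ ends in $B_{\mathbf a}$. Types along a path are independent of each other and of the targets, so
$$\mathbb EP_{\mathbf a}\ge\sum_{\mathbf i}\mathbb P(\mathbf i\text{ is private})\prod_{j=1}^d\mathbb E\,W(a_j,i_j)\ge1-o(1).$$
By Markov's inequality, w.h.p. at least half of the words have $P_{\mathbf a}\ge1/2$.

Also, w.h.p. some state $g\ne s_0$ has no incoming edge. Indeed, the number of such states has mean asymptotic to $e^{-b}S$, and it concentrates by the bounded-differences inequality.

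Fix an $\mathcal M$ with both properties, and a word with $P_{\mathbf a}\ge1/2$. Form $\mathcal M_{\mathbf a}$ by making action 1 lead to $g$ from every state of $B_{\mathbf a}$. In $\mathcal M_{\mathbf a}$, playing $\mathbf a$, then action 1, then the reset visits $g$ with probability at least $1/2$. So $g$ is within $2(d+2)\le L$ expected steps in $\mathcal M_{\mathbf a}$, whereas it is unreachable in $\mathcal M$.

A PAC algorithm must return $g$ with probability at least $3/4$ on $\mathcal M_{\mathbf a}$, and at most $1/4$ on $\mathcal M$. The two runs can be coupled to agree until the algorithm acts in $B_{\mathbf a}$. On $\mathcal M$, it must therefore act in $B_{\mathbf a}$ with probability at least $1/2$. Summing over at least $A^d/2$ disjoint sets, it takes at least $A^d/4$ steps in expectation. Since $b=A\Gamma$, this is the stated bound. ∎
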